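# Names Do Not Lengthen the Search: The Exact Depth Law for Networks That Know Their Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohsenvand's depth law states that $L$ layers over two-step walks find a goal exactly $2^L-1$ steps away. Its lower bound assumes anonymous vertices, whereas trained networks name them. We prove the law with names. States may be real vectors of any dimension, and every potential and update may be an arbitrary function of names and states. On $n$ vertices we allow $n^{\varepsilon}$ channels, with $\varepsilon=1/(10\cdot2^L)$. Each channel is an exact maximum, or a sum in which the network must tolerate relative error $n^{-\varepsilon}$. Some bound on both channels and precision is necessary. For every $L$ and all large $n$, the distance decided on every graph is still exactly $2^L-1$, and pooling each vertex's edges beforehand adds exactly one step. More generally, if layer $\ell$ aggregates over at most $n^{m_\ell}$ witnesses, the distance decided between two given vertices is exactly $\prod_\ell(m_\ell+1)$, whatever the arity of the states or the wiring. The lower bounds use no complexity assumption. They need new hard graphs, because on paths names raise the reach to at least $2\cdot3^{L-1}-1$.

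## 1 Introduction

The exact reach of a pair network has been known only for anonymous vertices. Such a network keeps a state for each pair $(u,v)$ and updates it through every middle vertex $k$[1–3]. Mohsenvand[1] proved that $L$ layers decide whether a goal is within $2^L-1$ steps, and no further, when each initial state depends only on equality, edges and markers. The proof compares two directed paths under the Weisfeiler–Leman test[4]. As that paper points out, it does not cover initial states that identify vertices, including those of its own trained models.

Names change the problem. With names and unlimited precision, two layers can write the whole graph into one number. Even with a few short channels, a state can carry the name of a distant vertex, and two states can be joined by comparing names. On paths this triples the reach in each layer (Proposition 1), so the hard instances of the anonymous law become easy.

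Existing lower bounds that allow names do not determine the base of the exponential. Bounds for message passing with identifiers[5] use the graph as a communication bottleneck, which pair layers do not have. The logarithmic bound for Transformers of Sanford et al.[6] rests on a conjecture. Boolean circuit complexity gives unconditional bounds for short paths[7–11], with losses in the exponent. The closest is that of Kush and Rossman[10]: bounded-depth formulas that detect a path of $D$ steps need size $n^{\log_{5+\sqrt5}D-1-o(1)}$. A network with constantly many Boolean OR channels unfolds into a formula of size $O(n^L)$, so this bounds its reach by $O(7.24^L)$.

We determine the reach to the step, for real-valued networks (Table 1). The proof removes one layer at a time. It fixes some edges of the graph so that they form short tracks, cuts half of the tracks, and attaches many decoy edges to the cut ones. A layer has too few witnesses to inspect more than a handful of whole tracks, so the decoys hide almost all the edges that matter. Contracting the uncut tracks leaves a shorter search problem for the remaining layers.

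**Table 1 | The reach of $L$ layers.** The rows for Theorems 1 and 2 assume the stated bounds on channels and precision, and large $n$.

| Network | Graphs | Reach | Source |
|---|---|---|---|
| Anonymous pair states | all | exactly $2^L-1$ | ref. 1 |
| Named pair states, constantly many OR channels | all | $O(7.24^L)$ | from ref. 10 |
| Named pair states, real sums and maxima | all | exactly $2^L-1$ | Theorem 1 |
| The same, after pooling | all | exactly $2^L$ | Theorem 1 |
| Any wiring, $n^{m_\ell}$ witnesses, both ends fixed | all | exactly $\prod_\ell(m_\ell+1)$ | Theorem 2 |
| Named pair states | paths | at least $2\cdot3^{L-1}-1$ | Proposition 1 |

## 2 Names, channels and precision

A question is a directed graph on the vertices $1,\dots,n$, with a current vertex $c$ and a goal $g$. The atomic type of a pair records equality, the edges in both directions and the two markers on either end.

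A *named pair network* starts each state $z_{uv}$ from any function of the names $u,v$ and their atomic type. A layer with $w$ channels forms

$$S_{uv,j}=\bigoplus_{k=1}^n\psi_{j,u,k,v}(z_{uv},z_{uk},z_{kv}),\qquad z_{uv}\leftarrow f_{u,v}\big(z_{uv},\hat S_{uv,1},\dots,\hat S_{uv,w}\big),\tag{1}$$

where each $\bigoplus$ is a sum or a maximum. States are real vectors of any dimension. The real potentials $\psi$ and the updates $f$ are arbitrary Borel functions, which may change with the layer and with $n$. The class contains the summed pair layer, the OR join and triangle attention[1,2], with any weights, normalisation and per-pair MLP. A softmax average uses two sum channels.

Precision enters only through the sums. In a *run at precision $\eta$*, every maximum is exact and every sum $S=\sum_k\psi_k$ is replaced by some number $\hat S$ with

$$|\hat S-S|\le\eta\sum_k|\psi_k|.\tag{2}$$

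The usual error bounds for floating-point summation have this form[12]. A network *reaches* $D$ at precision $\eta$ if, in every such run on every question, its read-out of $z_{cv}$ is positive exactly when $v$ is a child of $c$ with a path of at most $D$ steps to $g$.

We also consider *pooling*, an idealisation of the input stage of the trained models in ref. 1. Before the first layer, each vertex $u$ forms $w$ sums or maxima over $k$, of potentials that depend on $u$, $k$ and the atomic type of $(u,k)$. These sums obey (2), and the initial state $z_{uv}$ may read the results at $u$ and at $v$.

**Theorem 1 (Depth law with names).** *Fix $L\ge1$ and let $\varepsilon=1/(10\cdot2^L)$.*

*(i) For every $n$, a network with $L$ layers and three channels reaches $2^L-1$ at every precision $\eta<1$.*

*(ii) For large $n$ there is a distribution on pairs $(G_0,G_1)$ of acyclic questions with the same $c$, child $v$ and goal $g$, differing in one edge, such that $g$ is unreachable from $v$ in $G_0$ and is $2^L$ steps from $v$ in $G_1$. Every named pair network with $L$ layers and at most $n^\varepsilon$ channels has, with probability $1-o(1)$, runs on $G_0$ and $G_1$ at precision $n^{-\varepsilon}$ that end in the same state $z_{cv}$.*

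*(iii) With pooling, (i) holds with $2^L$ in place of $2^L-1$, and (ii) holds with the goal $2^L+1$ steps from $v$.*

*Hence, for all large $n$, the greatest reach of these networks is exactly $2^L-1$ without pooling and exactly $2^L$ with it.*

Part (i) is the construction of ref. 1, which is repeated squaring[13]. The distribution in part (ii) does not depend on the network, and the $o(1)$ is uniform over networks, so random names are covered too. For networks that use only maxima, the theorem makes no assumption about precision. Attention with moderate weights needs none either.

**Corollary 1 (Exact attention).** *Let each channel of (1) be a softmax average, computed exactly. Suppose that the values are bounded by $B\ge1$, and that the scores, values, updates and read-out are $B$-Lipschitz in the maximum norm. If $B$ and $w$ are $n^{o(1)}$, then with probability $1-o(1)$ the read-outs on $G_0$ and $G_1$ in Theorem 1(ii) differ by at most $n^{-\varepsilon+o(1)}$.*

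## 3 How far a larger family reaches

The lower bound depends on how many witnesses a layer aggregates, and not on which ones. A *family network* of orders $(m_1,\dots,m_L)$ has the edge indicators as inputs and has gates in $L$ layers. A gate in layer $\ell$ takes the sum or maximum of at most $n^{m_\ell}$ potentials. The network has *width* $w$ if each potential, and the output, is a Borel function of at most $w$ inputs and gates of earlier layers. Its *size* is its number of gates. Runs are defined by (2).

**Theorem 2 (Depth law for every family).** *Fix positive integers $L,m_1,\dots,m_L$ and $s\ge3$. Put*

$$P=\prod_{\ell=1}^L(m_\ell+1),\qquad\varepsilon=\frac1{10P},$$

*and consider family networks of these orders with size at most $n^s$ and width at most $n^\varepsilon$, run at precision $n^{-\varepsilon}$. Let $v\ne g$ be fixed vertices and let $n$ be large.*

*(i) One such network decides, on every graph, whether there is a path of at most $P$ steps from $v$ to $g$.*

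*(ii) There is a distribution on pairs of acyclic graphs that differ in one edge, with $g$ unreachable from $v$ in one and $P+1$ steps away in the other, on which every such network has, with probability $1-o(1)$, runs with equal outputs.*

Part (i) gains one step over Theorem 1 because the output may read the state of $(v,g)$ itself. States for triples or longer tuples gain nothing more, as long as each layer sums over one new vertex. Summing over pairs of new vertices changes the base from 2 to exactly 3. The propagator of ref. 1, which sums over all walks in closed form, therefore cannot be replaced by any fixed stack in this class.

The same statement settles a question in logic, where names correspond to built-in relations such as order and arithmetic.

**Corollary 2 (Quantifier rank).** *In first-order logic with arbitrary built-in relations, the least quantifier rank that expresses "there is a path of at most $D$ steps from $v$ to $g$" on all finite directed graphs is $\lceil\log_2D\rceil$, for every $D\ge1$.*

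## 4 Where names do help

On paths, names change the base. For $L\ge2$ the following network separates the two paths that prove the anonymous law.

**Proposition 1 (Tripling on paths).** *On disjoint unions of directed paths, a named pair network with $L$ layers and $O(3^L)$ maximum channels reaches $2\cdot3^{L-1}-1$.*

The mechanism, joining segments that share a vertex, appears in models of information flow in Transformers[14,15].

Names also help when the resources are larger than the theorems allow.

**Proposition 2 (Both bounds are needed).** *Two layers of a named pair network decide reachability at every distance, given either one exact sum channel or $n$ maximum channels. A family network with $L$ layers of order one, size $O(n^2)$ and width $O(n^{1/L})$ decides distance at most $2^L+1$.*

The first statement makes concrete an observation of ref. 1. The second shows that the exponent $\varepsilon$ in Theorem 2 must tend to zero with $L$. Extending Theorem 2 to every inverse-polynomial precision would cover exact majority gates, and so would prove that reachability is outside non-uniform $\mathrm{TC}^0$.

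## 5 Discussion

Within these bounds on width and precision, the number of witnesses in each layer fixes the worst-case reach. Names, higher arity and arbitrary computation within a state do not extend it. The anonymous law is not superseded in every respect, since it allows exact functions of a multiset and holds on graphs with $O(2^L)$ vertices. Our lower bounds are asymptotic in $n$ for fixed $L$, and do not by themselves explain measurements on a hundred vertices. For sums they concern networks that are correct under every rounding allowed by (2), and not networks that exploit one particular rounding rule.

The tools are classical. Removing layers by random restrictions goes back to Furst, Saxe and Sipser[16] and Håstad[17]. Beame et al.[7] used layered graphs for connectivity, and Chen et al.[9] used random projections that preserve a smaller copy of a path problem while killing gadgets at random. Pruning terms by sunflowers[18] is familiar from monotone circuit bounds[19]. Estimating sums from minima of exponential variables is due to Cohen[20] and to Mosk-Aoyama and Shah[21]. Our contribution is a restriction that removes a layer of $n^m$ witnesses while shortening the problem by exactly the factor $m+1$, and the exact laws that follow from it.

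The largest admissible exponent in Theorem 2 remains open. For layers of order one it lies between $1/(10\cdot2^L)$ and $1/L$.

## Methods

All results are proved on paper and have not been machine-checked. Asymptotics are for $n\to\infty$ with the other parameters fixed. We write $[A]$ for the indicator of $A$, and put $r=\lceil\log^2n\rceil$ with natural logarithms. Besides the binomial Chernoff bound, we use two standard facts.

*Sunflower lemma*[18]. Among more than $b!\,(p-1)^b$ distinct sets of at most $b$ elements there are $p$ whose pairwise intersections all equal one set, the kernel.

*Exponential means.* If $\bar E$ is the mean of $q$ independent exponential variables of rate one and $0<x\le1$, then $\Pr(|\bar E-1|>x)\le2e^{-qx^2/4}$.

## A Proofs

Both lower bounds use one problem. Let $\Lambda(K,N)$ have columns $V_0=\{v\}$ and $V_1,\dots,V_K$, the latter with $N$ vertices each. It has one Boolean variable for each possible edge from a column to the next. Write $\mathrm{Path}(x)=1$ if some vertex of $V_K$ is reachable from $v$ under the assignment $x$. A restriction fixes some variables and leaves the others free.

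### Sums from maxima

**Lemma 1.** *Let a family network have polynomial size, let $0<\eta\le1$ and put $q=\lceil\eta^{-2}\log^2n\rceil$. There is a random network with only maxima, the same orders, and size and width at most $2q$ times as large, whose output on any fixed input is, with probability $1-o(1)$, that of a run of the original at precision $\eta$.*

*Proof.* Split a sum gate as $S=S^+-S^-$, with $S^\pm=\sum_k\psi_k^\pm$ and $\psi_k^\pm=\max(\pm\psi_k,0)$. Draw independent exponential variables $E^\pm_{ik}$ of rate one, afresh for each gate, and replace the gate by the $2q$ gates

$$M_i^\pm=\max_k\ \psi_k^\pm/E^\pm_{ik},\qquad i=1,\dots,q.$$

Any function that read $S$ now reads these gates and uses $\hat S=\hat S^+-\hat S^-$. Here $\hat S^\pm=q/\sum_i(1/M_i^\pm)$, or $0$ if the $M_i^\pm$ vanish, which happens exactly when $S^\pm=0$.

Fix the input and the random variables of earlier layers, so that the potentials are fixed. If $S^\pm>0$, the numbers $1/M_i^\pm$ are independent exponentials of rate $S^\pm$, so $\hat S^\pm=S^\pm/\bar E$. Except with probability $2e^{-(\log^2n)/16}$ we have $|\bar E-1|\le\eta/2$, and then $|\hat S^\pm-S^\pm|\le\eta S^\pm$. The two signs together give (2). A union bound over the gates finishes the proof. □

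### Removing one layer

**Lemma 2.** *Fix positive integers $K,m,s$ and reals $\alpha\ge0$ and $\delta>0$ with $\alpha'=(m+1)(\alpha+\delta)<1$. Let $N=\Theta(n^{1-\alpha})$, $t=\lfloor n^{1-\alpha'}\rfloor$ and $N'=\lfloor t/4\rfloor$. There is a random restriction of $\Lambda((m+1)K,N)$ with the following properties.*

*(a) Its free variables can be identified with those of $\Lambda(K,N')$ so that $\mathrm{Path}$ is preserved and edges out of $v$ correspond to edges out of $v$.*

*(b) Take any collection of at most $n^s$ functions, each the maximum of at most $n^m$ real potentials that read at most $n^\delta$ variables each. With probability $1-o(1)$, every restricted function depends on at most $(\log n)^{O(1)}$ variables. Both bounds are uniform over collections.*

*Proof.* **The restriction.** Divide the columns after $V_0$ into $K$ blocks of $m+1$ consecutive columns. A *route* chooses one vertex in each column of a block, and has $m$ edges. The restriction has three stages.

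1. In each block draw $t$ routes in turn, each uniformly among those vertex-disjoint from the earlier ones. Call them *tracks*. A *link* is an edge variable from the end of a track to the start of a track in the next block, or from $v$ to the start of a track in the first block. Set to 0 every variable that is neither a track edge nor a link.
2. Independently, each track is *live* with probability $1/2$, and is otherwise *cut* at one of its $m$ edges, chosen uniformly. Set the cut edges to 0 and all other track edges to 1. Draw an independent fair bit for each link, and fix the link to that bit if it has an end on a cut track.
3. Keep the first $N'$ live tracks of each block. Set to 0 the links still free that have an end on any other live track.

By the Chernoff bound, every block has at least $N'$ live tracks with probability $1-o(1)$. We condition on this event. Doing so changes any probability by $o(1)$, so we may analyse the unconditioned choices.

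A path from $v$ to the last column crosses each block along one whole track, since tracks are disjoint and no other edge inside a block is present. These tracks must be live, and by stage 3 they must be kept. The links along the path are then free variables. Conversely, present links through one kept track in each block give such a path. Contracting each kept track to a vertex proves (a).

**Each potential touches few tracks.** A variable *touches* a track if one of its ends lies on it. Put $h=\lceil(s+m+1)/\delta\rceil$. If each of the $Kt$ tracks has some property with probability at most $p$ given the earlier tracks, then $h$ or more have it with probability at most $(Ktp)^h$.

The variables of one potential have at most $2n^\delta$ ends. Since $t\le N/2$ for large $n$, a new track contains one of these ends with conditional probability at most $4n^\delta/N$. Moreover,

$$Kt\cdot4n^\delta/N=O(n^{-m\alpha-m\delta})=O(n^{-\delta}).\tag{3}$$

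**Each function exposes few tracks.** A function *exposes* a route if one of its potentials reads all $m$ edges of that route. It exposes at most $n^m\cdot n^{m\delta}$ routes. A new track equals a given route with conditional probability at most $(2/N)^{m+1}$, and

$$Kt\cdot n^{m+m\delta}\,(2/N)^{m+1}=O(n^{-\delta}).\tag{4}$$

There are at most $n^{s+m}$ potentials. By (3), (4) and the choice of $h$, with probability $1-O(1/n)$ every potential touches fewer than $h$ tracks and every function exposes fewer than $h$ tracks. Fix such an outcome of stage 1. From now on the variables are the track edges and the links.

**Terms.** A variable is *inside* a set of tracks if every track it touches belongs to that set. At most $d=2hm+(2h+1)^2$ variables are inside any set of at most $2h$ tracks.

Fix a function $F$ of the collection and let $X$ be its set of exposed tracks. A *term* is an assignment to the variables read by one potential, and its *value* is the potential's value on that assignment. Its *support* consists of $X$ and the tracks touched by those variables, at most $2h$ tracks in all.

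Discard every term that assigns 0 to two edges of one track, since no input consistent with stage 2 satisfies it. Among terms that are the same assignment, keep only one of largest value. On every input consistent with stage 2, $F$ is the largest value of a satisfied term. At most $3^d$ terms have any given support.

List the terms by non-increasing value and go through them in order. Call a term $\tau$ *shadowed* if there are $r$ earlier retained terms $\tau_1,\dots,\tau_r$ and a set of tracks $\kappa\supseteq X$ such that

- the sets $Q_i=\operatorname{supp}(\tau_i)\setminus\kappa$ are pairwise disjoint, and
- $\tau,\tau_1,\dots,\tau_r$ make the same partial assignment to the variables inside $\kappa$.

*Retain* each term that is not shadowed. This selection does not depend on stage 2.

**Few terms are retained.** Suppose the retained terms had more than $(2h)!\,(3^dr)^{2h}$ distinct supports. The sunflower lemma would give $3^dr+1$ of these supports with a common kernel $\kappa$, which contains $X$ and has at most $2h$ tracks. Choose a retained term for each. There are at most $3^d$ partial assignments inside $\kappa$, so $r+1$ of the chosen terms make the same one. The last of these is shadowed by the other $r$, a contradiction. The retained terms therefore read at most

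$$d\,3^d\,(2h)!\,(3^dr)^{2h}=(\log n)^{O(1)}$$

variables altogether.

**Shadowed terms do not matter.** Let $\tau$ be shadowed by $\tau_1,\dots,\tau_r$ through $\kappa$. Designate one edge on each track of $Q_i$. If $\tau_i$ assigns 0 to an edge of the track, designate that edge. Otherwise designate an edge that $\tau_i$ does not read; one exists because the track is not in $X$.

Let $A_i$ be the event that every track of $Q_i$ is cut at its designated edge, and that every link that is read by $\tau_i$ and touches $Q_i$ draws the bit that $\tau_i$ assigns to it. Then

$$\Pr(A_i)\ge\gamma:=(2m)^{-2h}\,2^{-d}.$$

The events $A_i$ are independent. The sets $Q_i$ are disjoint, and a link read by $\tau_i$ touches only tracks of $Q_i\cup\kappa$, hence none of $Q_j$ for $j\ne i$.

If $A_i$ occurs, stage 2 fixes every variable of $\tau_i$ that is not inside $\kappa$ to the value $\tau_i$ gives it. Any consistent input that satisfies $\tau$ then also satisfies $\tau_i$, which is retained and has at least the value of $\tau$. So $\tau$ can be dropped from the maximum.

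The probability that no $A_i$ occurs is at most $e^{-\gamma r}$. The whole collection has at most $2^dn^{s+m}$ terms, and $r\ge\log^2n$. With probability $1-o(1)$, every shadowed term of every function can therefore be dropped, and each function depends only on the variables of its retained terms. Stage 3 only fixes more variables. □

### Removing every layer

**Lemma 3.** *Fix orders $m_1,\dots,m_L$ and a polynomial bound on size. Put $P=\prod_\ell(m_\ell+1)$ and $\delta=1/(3P)$, and let $N=\Theta(n)$. There is a distribution on pairs $(x^0,x^1)$ of inputs to $\Lambda(P,N)$, differing in one edge out of $v$, with $\mathrm{Path}(x^0)=0$ and $\mathrm{Path}(x^1)=1$. Every family network of these orders and this size, with only maxima and width at most $n^{0.95\delta}$, gives equal outputs on the pair with probability $1-o(1)$, uniformly over networks.*

*Proof.* Put $\alpha_0=0$ and $\alpha_\ell=(m_\ell+1)(\alpha_{\ell-1}+\delta)$. These numbers increase, and since each factor $m_\ell+1$ is at least 2,

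$$\alpha_L=\delta\sum_{\ell=1}^L\prod_{i=\ell}^L(m_i+1)<2\delta P=\tfrac23.$$

Apply the restriction of Lemma 2 for $\ell=1,\dots,L$, with fresh randomness each time and with $m=m_\ell$, $\alpha=\alpha_{\ell-1}$ and $K=\prod_{i>\ell}(m_i+1)$.

Suppose that before step $\ell$ each gate of an earlier layer depends on $(\log n)^{O(1)}$ free variables. Each potential of layer $\ell$ then depends on at most $n^{0.95\delta}(\log n)^{O(1)}\le n^\delta$ of them. By Lemma 2, with probability $1-o(1)$ the gates of layer $\ell$ also depend on $(\log n)^{O(1)}$ free variables after the step. Earlier gates keep this property under further restriction.

After $L$ steps the problem is $\Lambda(1,N_L)$ with $N_L=\Omega(n^{1/3})$, and $\mathrm{Path}$ is the OR of its variables. With probability $1-o(1)$, the output depends on at most $n^\delta\le n^{1/6}$ of them. Let $x^0$ set all the free variables to 0, and let $x^1$ change one of them, chosen uniformly, to 1. The chosen variable is one on which the output depends with probability $O(n^{-1/6})$. □

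**Networks with sums.** Let $\varepsilon=1/(10P)$, so that $3\varepsilon=0.9\delta$. At precision $n^{-\varepsilon}$, Lemma 1 turns a network of polynomial size and width $O(n^\varepsilon)$ into one with only maxima, polynomial size and width $O(n^{3\varepsilon}\log^2n)\le n^{0.95\delta}$. Draw its exponential variables independently of $(x^0,x^1)$. With probability $1-o(1)$ its two outputs are equal and both come from runs of the original network. We have shown:

> (∗) A family network of these orders, polynomial size and width $O(n^\varepsilon)$ has, with probability $1-o(1)$, runs on $x^0$ and $x^1$ at precision $n^{-\varepsilon}$ with equal outputs.

### Theorem 1 (depth law with names)

**Part (i).** Following ref. 1, start from $R_{uv}=[u=v\text{ or }u\to v]$, its transpose $T$, and $H_{uv}=[v=g]$, and keep the atomic type. In each layer set, simultaneously,

$$R_{uv}\leftarrow\Big[\sum_kR_{uk}R_{kv}>0\Big],\quad T_{uv}\leftarrow\Big[\sum_kT_{uk}T_{kv}>0\Big],\quad H_{uv}\leftarrow\Big[\sum_kH_{uk}T_{kv}>0\Big].$$

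By induction, after $\ell$ layers $R_{uv}$ indicates a path of at most $2^\ell$ steps from $u$ to $v$, $T$ is its transpose, and $H_{uv}$ indicates a path of at most $2^\ell-1$ steps from $v$ to $g$. The potentials are non-negative, so an error (2) with $\eta<1$ changes none of the tests. Read out $[c\to v]H_{cv}-\frac12$. □

**Part (ii).** Let $P=2^L$ and $N=\lfloor(n-3)/P\rfloor$. Fix distinct vertices $c,v,g$, and identify the columns $V_1,\dots,V_{P-1}$ of $\Lambda(P,N)$ with disjoint sets of other vertices. The last column $V_P$ is not placed in the graph. For an input $x$, let $G(x)$ have

- the edge $c\to v$,
- the edges of $x$ among $V_0,\dots,V_{P-1}$, and
- an edge $u\to g$ for each $u\in V_{P-1}$ with $\max_{b\in V_P}x_{ub}=1$.

Then $g$ is $P$ steps from $v$ if $\mathrm{Path}(x)=1$, and is unreachable otherwise. Take $G_i=G(x^i)$, with the pair from Lemma 3 for orders all equal to one.

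We simulate the pair network on $G(x)$ by a family network on $x$. An edge into $g$ is a maximum gate in layer 1, so a direct simulation would need $L+1$ layers. We save a layer by delaying only the pairs that contain $g$. Counting inputs as layer 0, we claim that the state $z_{ab}$ after $\ell$ layers can be simulated as a function of at most $4^\ell w$ inputs and gates, which lie in layers

$$\text{at most }\ell\ \text{ if }g\notin\{a,b\},\qquad\text{at most }\ell+1\ \text{ otherwise.}$$

This holds for $\ell=0$, because an atomic type involves at most one variable edge. Assume it for $\ell-1$.

If $g\in\{a,b\}$, all the states read in (1) are available by layer $\ell$. Each channel becomes a gate in layer $\ell+1$.

If $g\notin\{a,b\}$, the potentials with $k\ne g$ read states available by layer $\ell-1$. In each channel, aggregate these potentials with a gate in layer $\ell$. The one remaining potential, for $k=g$, reads $z_{ab}$, $z_{ag}$ and $z_{gb}$, which are available by layer $\ell$. Combine it exactly with the gate's value as part of the update. A rounding of the partial sum that satisfies (2) then gives a rounding of the full sum that satisfies (2).

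In either case the new state reads at most $w+3\cdot4^{\ell-1}w\le4^\ell w$ inputs and gates, and each potential reads fewer. This proves the claim.

The pair $(c,v)$ does not contain $g$. Its final state is thus the output of a family network with $L$ layers of order one, polynomial size and width $O(n^\varepsilon)$; gates in layer $L+1$ are not needed. Every run of that network extends to a run of the pair network. Now apply (∗). □

**Part (iii).** For the construction, pool $\max_k[v\to k][k=g]$ and start from $H_{uv}=[v=g\text{ or }v\to g]$. The induction of part (i) then gives distance $2^\ell$ after $\ell$ layers.

For the lower bound, place all of $V_1,\dots,V_P$ in the graph. The edges between consecutive columns and from $V_P$ to $g$ are variables, and the only other edge is $c\to v$. Unfolding states as above, without any delay, gives a family network of width $O(n^\varepsilon)$ with one pooling layer followed by $L$ layers of order one. Apply Lemma 1 and fix its exponential variables. A pooling gate at $u$ is now a maximum over $k$ of potentials that read only the variable, if any, between $u$ and $k$.

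We remove the pooling layer without shortening the problem. Call $v$ *real*. Independently make each vertex of $V_1,\dots,V_P$ real, a *source* or a *sink*, with probabilities $\frac12,\frac14,\frac14$. Join exactly the real vertices of $V_P$ to $g$. Between consecutive columns, leave an edge free if both ends are real. Set it to 1 if it goes from a source to a real vertex or from a real vertex to a sink, and set it to 0 otherwise. Sources have no incoming edges and sinks no outgoing ones, so every path from $v$ to $g$ passes only through real vertices.

A pooling gate at $c$, $g$, a source, a sink or an unused vertex is now constant. Consider one at a real vertex $u$. For each $k\ne v$ in a column next to that of $u$, the potential has two terms, one for each value of the edge between $u$ and $k$. The restriction makes either given term true with probability $\frac14$, independently for different $k$.

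The $2r$ terms of largest value involve at least $r$ different vertices $k$. Except with probability $(3/4)^r$, one of them is made true, and all later terms can be dropped. The gate then depends on at most $2r+1$ free variables, counting a possible edge from $v$. By a union bound this holds for every pooling gate with probability $1-o(1)$.

Condition on every column having at least $\lfloor N/4\rfloor$ real vertices, which has probability $1-o(1)$. Keep that many, and set the free edges at the other real vertices to 0. What remains is $\Lambda(P,\lfloor N/4\rfloor)$, and $g$ is $P+1$ steps from $v$ if $\mathrm{Path}=1$ and unreachable otherwise. Substituting the pooling gates leaves $L$ layers of maxima, with width $O(n^{3\varepsilon}\log^4n)\le n^{0.95\delta}$. Lemma 3 gives equal outputs with probability $1-o(1)$. The two graphs are independent of the exponential variables, so by Lemma 1 both outputs come from runs of the original network with probability $1-o(1)$. □

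### Theorem 2 (depth law for every family)

For (i), let $R^{(0)}_{ab}=[a=b\text{ or }a\to b]$ and, with $m=m_\ell$,

$$R^{(\ell)}_{ab}=\max_{k_1,\dots,k_m}R^{(\ell-1)}_{ak_1}R^{(\ell-1)}_{k_1k_2}\cdots R^{(\ell-1)}_{k_mb}.$$

This uses $Ln^2$ gates and constant width. Each layer multiplies the distance covered by $m_\ell+1$, so $R^{(L)}_{vg}$ is the required output.

For (ii), place $\Lambda(P,\lfloor(n-2)/P\rfloor)$ in the graph, away from $g$, and join every vertex of its last column to $g$. The distance from $v$ to $g$ is $P+1$ if $\mathrm{Path}=1$ and infinite otherwise. Apply (∗). □

### Corollaries 1 and 2

**Exact attention.** Write each average as a ratio of two sum channels. Compare the exact evaluation with any run at precision $\eta=n^{-\varepsilon}\le\frac12$, and let $e_\ell$ be the largest difference between their states after $\ell$ layers, so that $e_0=0$.

Rounding the numerator and denominator changes an average by at most $2\eta B/(1-\eta)\le4\eta B$. The derivatives of an average with respect to its scores have absolute values summing to at most $2B$. Changing scores and values by at most $Be_{\ell-1}$ therefore changes it by at most $(B+2B^2)e_{\ell-1}$. Applying the update gives

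$$e_\ell\le7B^3\max(\eta,e_{\ell-1}),\qquad\text{so}\qquad e_L\le(7B^3)^L\eta.$$

By Theorem 1(ii), with probability $1-o(1)$ some runs on $G_0$ and $G_1$ end in the same $z_{cv}$. The exact read-outs then differ by at most $2B(7B^3)^L\eta=n^{-\varepsilon+o(1)}$. □

**Quantifier rank.** Splitting a path at its middle vertex gives rank $\lceil\log_2D\rceil$. Conversely, take a formula of rank $L\ge1$, written with existential quantifiers and Boolean connectives. For each existential subformula of rank $\ell$ and each assignment to its free variables, put a maximum gate over $n$ witnesses in layer $\ell$. Built-in relations are constants at each gate. The result has polynomial size and constant width, so Theorem 2(ii) forces $D\le2^L$. A formula of rank zero reads constantly many edges and so cannot express $D\ge2$. □

### Proposition 1

The list of radius $a$ around a vertex gives the names at offsets $-a,\dots,a$ along its path, with 0 where there is no vertex. We maintain that after layer $\ell$, with $a=3^{\ell-1}$, each state $z_{uv}$ holds its atomic type, the lists of radius $a$ around $u$ and $v$, and the list of radius $a-1$ around $g$. The first layer obtains these from maxima such as $\max_kk\,[u\to k]$ and $\max_kk\,[k=g]$.

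In the next layer, the potential for $k$ sees the lists around $u$, $k$, $v$ and $g$. The lists around $k$ and $u$ share a vertex exactly when $k$ is within $2a$ steps of $u$ on its path, and a shared vertex gives the offset of $k$ from $u$. Use one channel for each offset $i$ from $u$ with $|i|\le3a$. Its potential returns the name at that offset if the two lists share a vertex and the list around $k$ covers the offset, and returns 0 otherwise. Every vertex within $3a$ steps of $u$ is covered by some such $k$, so the maximum is correct.

The same procedure gives radius $3a$ around $v$, and radius $(a-1)+2a=3a-1$ around $g$. After $L$ layers, the lists around $v$ and $g$ share a vertex exactly when the two are within $2\cdot3^{L-1}-1$ steps on one path. The offsets show whether $g$ lies ahead of $v$. □

### Proposition 2

With one exact sum, the first layer stores $\rho_u=[u=g]+\sum_k2^k[u\to k]<2^{n+1}$ in every $z_{uv}$. The second forms $\sum_k2^{(n+1)k}\rho_k$ from the states $z_{kv}$. This number determines the graph and the goal. With $n$ maxima, channel $j$ fetches $[u\to j]$ in the first layer and $\rho_j$ in the second. In both cases the last update computes the answer.

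For the last statement, encode the vertices by strings of $L$ digits in base $b=\lceil n^{1/L}\rceil$. Let $R^{(\ell)}$ indicate distance at most $2^\ell$, as in Theorem 2(i). For a string $y$ of $L$ digits put $Q^{(0)}_y(k)=R^{(0)}_{vy}R^{(0)}_{yk}$, or 0 if $y$ encodes no vertex. For a string $y$ of $L-\ell$ digits define

$$Q^{(\ell)}_y(k)=\max_j\Big(R^{(\ell-1)}_{jk}\max_{0\le i<b}Q^{(\ell-1)}_{iy}(j)\Big),$$

where $iy$ is the digit $i$ followed by $y$. This is one gate over the $n$ witnesses $j$, and each potential reads at most $2b+1$ inputs and gates. There are $O(n^2)$ gates. After $L$ layers every digit has been maximised over, so $Q^{(L)}(g)$ indicates a path from $v$ to $g$ of at most $2+\sum_{\ell=1}^L2^{\ell-1}=2^L+1$ steps. □
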